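# The Worst-Case Cost of Testing with Confidence Limits Instead of Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen's sequential tests replace the likelihood ratio by confidence limits computed from a unimodal-likelihood estimator. In this paper, we determine how many observations this replacement can cost, assuming nothing about the model except that its likelihoods are unimodal. For close hypotheses and small equal risks, the largest sample number is asymptotically at most $\kappa=5.759\ldots$ times the size of the best fixed-sample test, where $\kappa>1$ solves $\kappa-1=e\ln\kappa$. The constant cannot be lowered, even for the expected sample number of an optimally tuned plan in an analytic model with six outcomes. We also give sharp bounds for unequal risks, for distant hypotheses, and for symmetric log-concave location families. The main tool is a sharp triangle inequality for the Chernoff coefficient.

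## 1 Introduction

Let $X_1,X_2,\ldots$ be i.i.d. with density $f(x;\theta)$ with respect to a $\sigma$-finite measure, where $\theta$ ranges over an interval $\Theta$. Given $\theta_0<\theta_1$ in $\Theta$, we wish to decide between $\mathscr H_0:\theta\le\theta_0$ and $\mathscr H_1:\theta\ge\theta_1$ so that

$$\Pr\{\text{Reject }\mathscr H_0\mid\theta\}\le\alpha\ \text{ for }\theta\le\theta_0,\qquad \Pr\{\text{Accept }\mathscr H_0\mid\theta\}\le\beta\ \text{ for }\theta\ge\theta_1. \tag{1}$$

Chen [1] proposed to sample until a confidence limit excludes one of the hypotheses. His limits are computed from a *unimodal-likelihood estimator* (ULE), which gives the operating characteristic useful monotonicity. He bounds the sample number when the ULE is the sample mean and the moment generating function is finite everywhere. In an exponential family the sample mean is sufficient, but in general a ULE discards information. This raises a question: *how many more observations can confidence limits require than the likelihood ratio, if all we know is that a ULE exists?* We show that for close hypotheses the worst factor is exactly $\kappa$.

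The closest earlier work concerns large deviations of the maximum-likelihood estimator. Fu [4] proved its local optimality under regularity conditions, and Kester and Kallenberg [6] studied when an estimator attains the optimal rate at a fixed distance. For log-concave location families, Hayashi [5, Lemma 3 and (56)] bounded its tails by Chernoff information. He deduced a local loss of at most $2^k$ when the divergence between two shifts scales as the $k$-th power of their distance. Compton and Valiant [3] compare other location estimators with two-point tests, up to logarithmic factors.

Our starting point is the tail bound of Fu and Hayashi. To use it in an arbitrary model, one must control the Chernoff information between two distributions by their Chernoff informations to a third. The ordinary triangle inequality fails [8]. Comparison with the Hellinger metric gives the factor 8, and normal distributions suggest 4. We find the exact inequality and show that its extremal case can be approached inside models that have a ULE. A sharp inequality of a similar kind, for Kullback–Leibler divergence between Gaussians, appears in [9].

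Section 2 defines the plan, and Section 3 states the triangle inequality. Section 4 bounds the sample number, and Section 5 shows that the bounds are sharp. Section 6 treats symmetric location families, Section 7 discusses how the loss can be avoided, and Section 8 concludes. The proofs occupy the appendices.

We use the following notation. For distributions $P,Q$ with densities $p,q$, let

$$\rho(P,Q)=\inf_{0<\lambda<1}\int p^{1-\lambda}q^\lambda,\qquad D(P,Q)=1-\rho(P,Q),\qquad C(P,Q)=-\ln\rho(P,Q).$$

Thus $\rho$ is the Chernoff coefficient and $C$ is the Chernoff information. A parameter $\theta$ used as an argument stands for its distribution $P_\theta$. Without arguments, $\rho,D,C$ refer to the pair $(\theta_0,\theta_1)$, and we assume $0<C<\infty$. Note that $D/C\to1$ as $C\to0$. The likelihood is $f_n(\theta)=\prod_{i\le n}f(X_i;\theta)$, and $\mathrm{KL}$ is the Kullback–Leibler divergence.

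## 2 Fully Sequential Tests Based on a ULE

A real statistic $\varphi_n=\varphi_n(X_1,\ldots,X_n)$ is a ULE if, for every sample, $f_n(\theta)$ is non-decreasing for $\theta\le\varphi_n$ and non-increasing for $\theta\ge\varphi_n$. We assume that a ULE is given for every $n$. Put

$$G_n(z,\theta)=\Pr\{\varphi_n\ge z\mid\theta\},\qquad F_n(z,\theta)=\Pr\{\varphi_n\le z\mid\theta\}.$$

We study the plan of [1, Section 2] with the exact limits of [1, Section 3], formed from a general ULE as in [1, Section 5]. Its tuning parameter satisfies $0<\zeta<\min(1/\alpha,1/\beta)$. The lower limit is the largest $\theta$ with $G_n(\varphi_n,\theta)\le\zeta\alpha$, and the upper limit is the smallest $\theta$ with $F_n(\varphi_n,\theta)\le\zeta\beta$. As noted in [1], the conditions "lower limit $\ge\theta_0$" and "upper limit $\le\theta_1$" amount to

$$G_n(\varphi_n,\theta_0)\le\zeta\alpha, \tag{2}$$
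$$F_n(\varphi_n,\theta_1)\le\zeta\beta. \tag{3}$$

We define the plan directly by (2) and (3). It stops at the first time $\mathbf n$ at which either holds. It rejects $\mathscr H_0$ if only (2) holds and accepts $\mathscr H_0$ if only (3) holds. If both hold, it follows an arbitrary tie policy, which may use the whole sample. We call the plan *valid* if it satisfies (1), and we write

$$a=\ln\frac1{\zeta\alpha},\qquad b=\ln\frac1{\zeta\beta}.$$

Our benchmark is the least sample size $n^*(\alpha)$ at which some test of $\theta_0$ against $\theta_1$ has both error probabilities at most $\alpha$. No sequential test with these errors has a smaller maximal sample number. By Chernoff's theorem [2], the least sum of the two errors with $n$ observations is $e^{-nC+o(n)}$. Hence

$$n^*(\alpha)\sim\frac{\ln(1/\alpha)}{C}\qquad(\alpha\to0). \tag{4}$$

## 3 A Triangle Inequality for the Chernoff Coefficient

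For $r>1$, let

$$\ell=\frac{r-1}{\ln r},\qquad I(r)=\ell\ln\ell-\ell+1 .$$

The function $I$ increases continuously from $0$ to $\infty$. It is the Chernoff information between Poisson laws with means $1$ and $r$. For $x,y>0$, define

$$K(x,y)=\max\{x\,I^{-1}(y/x),\ y\,I^{-1}(x/y)\}.$$

Then $K$ is continuous and $K(tx,ty)=tK(x,y)$. Since $I(r)=1$ exactly when $\ell=e$, we have $K(x,x)=\kappa x$.

**Theorem 1.** *For any distributions $P,R,Q$ and any $x,y>0$,*

$$D(P,R)\le x\ \text{ and }\ D(R,Q)\le y\quad\Longrightarrow\quad D(P,Q)\le K(x,y).$$

*In particular, $D(P,Q)\le\kappa\max\{D(P,R),D(R,Q)\}$. Every function that is homogeneous of degree one and can replace $K$ in this implication is everywhere at least $K$.*

The proof is in Appendix B.

## 4 Bounds for the Sample Number

Define

$$g(C)=\max\Big\{\frac{1-e^{-C}}{\kappa},\ \sup_{0<\lambda<1}-\ln\big(e^{-(1-\lambda)C}+2^{-\lambda}\big)\Big\}.$$

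Then $g(C)\sim C/\kappa$ as $C\to0$, and $g(C)\to\ln2$ as $C\to\infty$.

**Theorem 2.** *The following statements hold in every model with a ULE.*

*(I) If $n\ge K(a,b)/D$, then every sample of size $n$ satisfies (2) or (3). Hence*

$$\mathbf n\le\Big\lceil\frac{K(a,b)}{1-e^{-C}}\Big\rceil .$$

*(II) Every sample of size $n\ge\max(a,b)/g(C)$ also satisfies (2) or (3).*

*(III) For $\theta>\theta_1$, we have $\mathbb E[\mathbf n\mid\theta]\le\lceil a/C\rceil+1/D(\theta_1,\theta)$. For $\theta<\theta_0$, we have $\mathbb E[\mathbf n\mid\theta]\le\lceil b/C\rceil+1/D(\theta,\theta_0)$.*

*(IV) If $\mathbf n\le\bar n$ surely and $\zeta\bar n\le1$, then the plan is valid.*

The proof is in Appendix C. It uses no moment, smoothness or continuity assumption. By (III), a first-order loss against (4) in the expected sample number cannot occur at an identifiable parameter outside $[\theta_0,\theta_1]$.

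Statement (I) holds for all larger $n$ as well, so it supplies a last-stage size for multistage plans. Consider the multiple-hypothesis plans of [1, Section 5] with exact limits, indifference zones $(\theta_i',\theta_i'')$ and nominal levels $\alpha_i,\beta_i$. It suffices to take

$$n_s\ge\max_i\frac{K(\ln(1/\alpha_i),\ln(1/\beta_i))}{D(\theta_i',\theta_i'')}.$$

Indeed, every zone then satisfies its version of (2) or (3). One can accept the hypothesis just below the first zone that satisfies (3), or the last hypothesis if no zone does.

## 5 The Worst-Case Cost

Call a model *elementary* if it has six outcomes, $\Theta$ is compact with $\theta_0,\theta_1$ in its interior, and each outcome probability is positive, real-analytic and log-concave in $\theta$.

**Theorem 3.** *Fix $x,y>0$ and $\varepsilon\in(0,1)$. Let $\alpha=e^{-xt}$ and $\beta=e^{-yt}$, where $t\to\infty$.*

*(I) In every model with a ULE, the plan with $\zeta=t^{-2}$ is valid for large $t$, and its largest sample number is at most*

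$$(1+o(1))\,t\,\min\Big\{\frac{K(x,y)}{D},\ \frac{\max(x,y)}{g(C)}\Big\}.$$

*(II) There are an elementary model with $C<\varepsilon$ and a point $z\in(\theta_0,\theta_1)$ such that, for large $t$, every valid plan satisfies*

$$\mathbb E[\mathbf n\mid z]\ge(1-\varepsilon)\frac{K(x,y)\,t}{C}.$$

*(III) Let $x=y=1$. There are an elementary model with $C>1/\varepsilon$ and a point $z\in(\theta_0,\theta_1)$ such that, for large $t$, every valid plan satisfies $\mathbb E[\mathbf n\mid z]\ge(1-\varepsilon)\,t/\ln2$.*

*In (II) and (III) the ULE is unique, and the bounds hold for every $\zeta$ and every tie policy that make the plan valid.*

The proof is in Appendix D. Taking $x=y=1$ and dividing by (4) answers the question of Section 1.

**Corollary 1.** *Let $\alpha=\beta$, and let $N(\alpha)$ be the largest sample number, minimized over valid plans. In every model with a ULE,*

$$\limsup_{\alpha\to0}\frac{N(\alpha)}{n^*(\alpha)}\le\frac{C}{g(C)} .$$

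*The right side tends to $\kappa$ as $C\to0$ and is asymptotic to $C/\ln2$ as $C\to\infty$. Neither constant can be lowered. The same statements hold with $\sup_\theta\mathbb E[\mathbf n\mid\theta]$ in place of the largest sample number.*

Thus the relative loss is bounded for close hypotheses, where samples are large. For distant hypotheses it is unbounded, but about $\log_2(1/\alpha)$ observations always suffice.

## 6 Testing the Center of a Symmetric Distribution

Symmetry lowers the constant to 2, and this loss occurs in a familiar model.

**Theorem 4.** *Let $f(x;\theta)=f(x-\theta)$ for $\theta\in\mathbb R$, where $f$ is an even log-concave density. Let $\varphi_n$ be a translation-equivariant ULE, and put $z=(\theta_0+\theta_1)/2$. Then*

$$\max\{G_n(z,\theta_0),F_n(z,\theta_1)\}\le(1-D/2)^n,$$

*and consequently $\mathbf n\le\lceil2\max(a,b)/D\rceil$.*

*The exponent is sharp. Let $f$ be the standard normal density truncated to $[-1,1]$, and let $\varepsilon>0$. If $\theta_1-\theta_0$ is small enough, then both tails exceed $e^{-(1+\varepsilon)nD/2}$ for all large $n$.*

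The proof is in Appendix E. For symmetric densities, this gives a finite-sample bound with the factor 2 in place of Hayashi's local factor $2^k$.

## 7 Avoiding the Loss

A ULE remains stochastically non-decreasing in $\theta$ under every bounded stopping rule. This follows from [1, Lemma 1], and Khan [7] has a related earlier result. One might hope to keep this property with a more efficient estimator. The next result rules that out.

**Theorem 5.** *Suppose that $f(x;\theta)$ is continuous in $\theta$ and that $T_n\to\theta$ in probability for every $\theta$. Suppose that $T_N$ is stochastically non-decreasing in $\theta$ for every stopping time $N$ with at most two values. Then each $T_n$ is a ULE outside a null set.*

The proof is in Appendix F.

The loss can instead be removed by one use of the likelihood ratio. Truncate the plan at $n=\lceil\max(a,b)/C\rceil$. If it is still undecided, reject $\mathscr H_0$ exactly when $f_n(\theta_1)>f_n(\theta_0)$ or $\varphi_n>\theta_1$. Whenever this decision is wrong for a value $\theta$ outside $(\theta_0,\theta_1)$, unimodality gives $f_n(\theta)\le\min\{f_n(\theta_0),f_n(\theta_1)\}$. So each risk increases by at most $\rho^n\le\zeta\min(\alpha,\beta)$.

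## 8 Conclusion

Unimodality of the likelihood alone bounds the sample number of a confidence-limit test by an explicit function of the Chernoff information. For close hypotheses and small equal risks, the worst-case cost relative to the best fixed-sample test is the factor $5.759\ldots$. Better tuning does not lower it, and no other consistent estimator retains the monotonicity on which the method rests. A likelihood-ratio decision at a fixed truncation point removes it.

## Appendix A. Preliminary Results

The first assertion below follows from [1, Lemma 1]. The second is the bound of [4, 5], whose proof needs only unimodality.

**Lemma 1.** *$G_n(z,\theta)$ is non-decreasing in $\theta$, and $F_n(z,\theta)$ is non-increasing in $\theta$. For $\theta,z\in\Theta$,*

$$G_n(z,\theta)\le\rho(\theta,z)^n\ \text{ if }\theta\le z,\qquad F_n(z,\theta)\le\rho(\theta,z)^n\ \text{ if }\theta\ge z .$$

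*Proof.* On $\{\varphi_n\ge z\}$, the likelihood is non-decreasing for $\theta\le z$. On the complement, it is non-increasing for $\theta\ge z$. Integration gives the monotonicity of $G_n$. For $\theta\le z$, we also have $f_n(\theta)\le f_n(\theta)^{1-\lambda}f_n(z)^\lambda$ on $\{\varphi_n\ge z\}$. Integrate and minimize over $\lambda$. The argument for $F_n$ is symmetric. ∎

The next lemma is the standard change-of-measure bound.

**Lemma 2.** *If $Q^n(E_n)\to1$ and $\mathrm{KL}(Q\|P)<x$, then $P^n(E_n)>e^{-nx}$ for large $n$.*

*Proof.* Take $\mathrm{KL}(Q\|P)<x'<x$. By the law of large numbers, $dQ^n/dP^n\le e^{nx'}$ with $Q^n$-probability tending to one. Hence $P^n(E_n)\ge(1-o(1))e^{-nx'}$. ∎

For $u,v\ge0$ and $0<\lambda<1$, put

$$c_\lambda(u,v)=(1-\lambda)u+\lambda v-u^{1-\lambda}v^\lambda\ge0 .$$

Then $D(P,Q)=\sup_\lambda\int c_\lambda(p,q)$. The following lemma is the main step. It reduces an inequality in three variables and all exponents $\lambda\ge1/2$ to one tangent-line condition.

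**Lemma 3.** *Let $A>1$, $B>0$ and $1/2\le\mu<1$ satisfy*

$$w-A\le B\,c_\mu(1,w)\qquad\text{for all }w\ge0. \tag{5}$$

*Then, for $1/2\le\lambda<1$ and $u,v,w\ge0$,*

$$c_\lambda(u,w)\le A\,c_\lambda(u,v)+B\,c_{\min(\lambda,\mu)}(v,w).$$

*Proof.* First let $\lambda\ge\mu$. We prove the stronger inequality

$$c_\lambda(u,w)\le A\,c_\lambda(u,v)+\lambda B\,c_\mu(v,w). \tag{6}$$

By homogeneity and continuity, we may take $v=1$. Put

$$k=A-1,\qquad \xi_\lambda=\Big(\frac{(A-w^\lambda)_+}{k}\Big)^{1/\lambda}.$$

*Step 1: eliminating $u$.* The arithmetic–geometric mean inequality gives $u^{1-\lambda}\xi_\lambda^\lambda\le(1-\lambda)u+\lambda\xi_\lambda$. Therefore

$$c_\lambda(u,w)-A\,c_\lambda(u,1)=\lambda(w-A)+u^{1-\lambda}(A-w^\lambda)-k(1-\lambda)u\le\lambda\,(w-A+k\xi_\lambda).$$

*Step 2: replacing $\lambda$ by $\mu$.* If $\xi_\lambda>0$, then $(w^\lambda+k\xi_\lambda^\lambda)/A=1$. Since $s\mapsto s^{\mu/\lambda}$ is concave, Jensen's inequality gives $(w^\mu+k\xi_\lambda^\mu)/A\le1$. Thus $\xi_\lambda\le\xi_\mu$, which is also true when $\xi_\lambda=0$. It remains to prove

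$$H(w):=w-A+k\xi_\mu\le B\,c_\mu(1,w). \tag{7}$$

*Step 3: proof of (7).* When $w^\mu\ge A$, this is (5). When $w^\mu\le A$, write $w^\mu=1+s$ with $-1\le s\le k$. Put $\gamma=1/\mu\in(1,2]$ and $\psi(s)=(1+s)^\gamma-1-\gamma s$. Substitution gives

$$c_\mu(1,w)=\mu\,\psi(s),\qquad H(w)=\psi(s)+k\,\psi(-s/k).$$

By Taylor's formula, $\psi(s)=s^2\omega(s)$, where

$$\omega(s)=\gamma(\gamma-1)\int_0^1(1-\tau)(1+\tau s)^{\gamma-2}\,d\tau .$$

Since $1<\gamma\le2$, the function $\omega$ is positive and non-increasing on $[-1,\infty)$. Both sides of (7) vanish at $s=0$. For $s\ne0$,

$$\frac{H(w)}{c_\mu(1,w)}=\gamma\Big(1+\frac{\omega(-s/k)}{k\,\omega(s)}\Big).$$

The right side is non-decreasing in $s$, so it is largest at $s=k$. There $w^\mu=A$, and the ratio is at most $B$ by (5). This proves (7), and hence (6).

Now let $1/2\le\lambda<\mu$. The quantity $c_\lambda(1,w)/\lambda=w-1-(w^\lambda-1)/\lambda$ is non-increasing in $\lambda$. Hence (5) also holds with $(\mu,B)$ replaced by $(\lambda,\mu B/\lambda)$. Applying (6) to this pair gives $c_\lambda(u,w)\le A\,c_\lambda(u,v)+\mu B\,c_\lambda(v,w)$, which suffices. ∎

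## Appendix B. Proof of Theorem 1

Let $r=I^{-1}(y/x)$ and $\ell=(r-1)/\ln r$, and define $\mu$ by $r^\mu=\ell$. The logarithmic mean satisfies $\sqrt r<\ell<r$, so $1/2<\mu<1$. Moreover,

$$c_\mu(1,r)=1+\mu(r-1)-\ell=I(r).$$

Set

$$B=\frac1{\mu(1-r^{\mu-1})},\qquad A=r-B\,I(r).$$

Then $(w-A)/B$ is the tangent at $w=r$ to the strictly convex function $c_\mu(1,w)$. This gives (5). Evaluating at $w=1$, where the tangent lies strictly below the function, gives $A>1$.

Apply Lemma 3 to the densities of $P,R,Q$ and integrate. For $\lambda\ge1/2$,

$$\int c_\lambda(p,q)\le Ax+By=x\,\big(A+B\,I(r)\big)=x\,I^{-1}(y/x).$$

For $\lambda\le1/2$, interchanging $P$ and $Q$ gives the bound $y\,I^{-1}(x/y)$. Hence $D(P,Q)\le K(x,y)$.

For sharpness, take $1<r'<I^{-1}(y/x)$. Let $P,R,Q$ be Bernoulli laws with means $0$, $\eta x$ and $\eta xr'$. Then

$$D(P,R)=\eta x,\qquad D(R,Q)=\eta x\,I(r')+O(\eta^2),\qquad D(P,Q)=\eta xr'.$$

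The middle formula holds because $\max_\lambda c_\lambda(1,r')=I(r')$, while the outcome $0$ contributes $O(\eta^2)$ uniformly in $\lambda$. For small $\eta$ we thus have $D(R,Q)\le\eta y$, so any homogeneous bound is at least $xr'$ at $(x,y)$. Let $r'\uparrow I^{-1}(y/x)$, and repeat with $P$ and $Q$ interchanged. ∎

## Appendix C. Proof of Theorem 2

For (I) and (II), it suffices to show that every $z\in[\theta_0,\theta_1]$ satisfies

$$\rho(\theta_0,z)^n\le e^{-a}\quad\text{or}\quad\rho(z,\theta_1)^n\le e^{-b}. \tag{8}$$

Indeed, Lemma 1 then gives (2) or (3) whenever $\varphi_n\in[\theta_0,\theta_1]$. At $z=\theta_1$ only the first alternative is possible. Since $G_n$ is non-increasing in $z$, (2) holds whenever $\varphi_n\ge\theta_1$. Likewise, (3) holds whenever $\varphi_n\le\theta_0$.

**(I)** Suppose (8) fails. Using $1-s\le e^{-s}$, we get $D(\theta_0,z)<a/n$ and $D(z,\theta_1)<b/n$. These bounds remain true after their right sides are multiplied by some $\tau\in(0,1)$. Theorem 1 then gives $D\le\tau K(a,b)/n<D$, a contradiction.

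**(II)** Let $\rho_z=\min\{\rho(\theta_0,z),\rho(z,\theta_1)\}$. Theorem 1 gives $\rho_z\le1-D/\kappa\le e^{-D/\kappa}$.

Next, let $E=\{f(\cdot;\theta_1)>f(\cdot;\theta_0)\}$. Then $P_{\theta_0}(E)\le\rho$ and $P_{\theta_1}(E^c)\le\rho$. If $P_z(E)\ge1/2$, Hölder's inequality on $E$ and on $E^c$ gives

$$\int f(\cdot;\theta_0)^{1-\lambda}f(\cdot;z)^\lambda\le\rho^{1-\lambda}+2^{-\lambda}.$$

Otherwise the same bound holds with $\theta_1$ in place of $\theta_0$. Hence $\rho_z\le e^{-g(C)}$, which implies (8).

**(III)** Let $\theta>\theta_1$ and $n\ge a/C$. By Lemma 1, $\varphi_n\ge\theta_1$ implies (2). Therefore

$$\Pr\{\mathbf n>n\mid\theta\}\le F_n(\theta_1,\theta)\le\rho(\theta_1,\theta)^n .$$

Summing over $n$ gives the first bound. The second is symmetric.

**(IV)** Let $\theta\le\theta_0$. By Lemma 1, (2) implies $G_n(\varphi_n,\theta)\le\zeta\alpha$. The left side is an exact $p$-value under $\theta$, so this event has probability at most $\zeta\alpha$. Summing over $n\le\bar n$ bounds the rejection probability by $\alpha$. The other risk is treated in the same way. ∎

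## Appendix D. Proof of Theorem 3

With $\zeta=t^{-2}$, we have $a\sim xt$ and $b\sim yt$. Statement (I) follows from Theorem 2 (I), (II) and (IV), because the bounds on $\mathbf n$ are $O(t)$.

For the lower bounds, let $\mathrm{kl}(q\|p)$ denote the divergence between Bernoulli laws. Given $0<m<M<1$, define $q_*\in(0,1)$ and $J$ by

$$(1-q_*)\ln\frac{1-M}{1-m}+q_*\ln\frac Mm=0,\qquad J=\mathrm{kl}(q_*\|M)=\mathrm{kl}(q_*\|m). \tag{9}$$

The two divergences agree because of the first equation.

**Lemma 4.** *Let $x_0>-\ln(1-m)$ and $y_0>J$. There is an elementary model with a unique ULE, with $C$ arbitrarily close to $-\ln(1-M)$, and with a point $z\in(\theta_0,\theta_1)$ such that*

$$\liminf_{t\to\infty}\ \inf_{\text{valid plans}}\ \frac{\mathbb E[\mathbf n\mid z]}{t}\ge\min\Big\{\frac{x}{x_0},\frac{y}{y_0}\Big\}.$$

*Proof. Step 1: the model.* Let $\sigma(s)=1/(1+e^{-s})$. For small $\eta>0$, set

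$$h=\sqrt\eta,\qquad\Theta=[\eta/2,\,1-\eta/2],\qquad\theta_0=\eta,\quad z=3\eta,\quad\theta_1=1-\eta,$$

$$u=(1-m)^{1-\theta}(1-M)^\theta,\qquad v=m^{1-\theta}M^\theta,\qquad S=\sigma\Big(\frac{\theta-2\eta}{\eta^2}\Big),\qquad T=\sigma\Big(\frac\theta\eta\Big).$$

The outcomes have the following probabilities.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $f(i;\theta)$ | $(1-h)u$ | $(1-h)vS$ | $(1-h)v(1-S)$ | $(1-h)(1-u-v)$ | $hT$ | $h(1-T)$ |

The function $u+v$ is strictly convex and equals $1$ at $\theta=0$ and $\theta=1$. So $1-u-v$ is positive and strictly concave on $(0,1)$. Both $\ln\sigma$ and $\ln(1-\sigma)$ are strictly concave. Thus $\ln f(i;\theta)$ is strictly concave for $i\ge2$, and it is linear and strictly decreasing for $i=1$. The model is elementary. Every likelihood has a unique maximizer $\varphi_n\in\Theta$, which is the unique $\Theta$-valued ULE.

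As $\eta\to0$,

$$P_{\theta_0}\to(1-m,0,m,0,0,0),\qquad P_{\theta_1}\to(1-M,M,0,0,0,0).$$

Hence $\limsup\rho\le(1-m)^{1-\lambda}(1-M)^\lambda$ for each $\lambda\in(0,1)$. Also $\rho\ge f(1;\theta_1)\to1-M$. Therefore $C\to-\ln(1-M)$.

*Step 2: tails of the estimator.* Let $s(i,\theta)=\partial_\theta\ln f(i;\theta)$. Then

$$s(1,z)=\ln\frac{1-M}{1-m},\qquad s(2,z)=\ln\frac Mm+\frac{1-\sigma(1/\eta)}{\eta^2},\qquad s(5,z)=\frac{1-\sigma(3)}{\eta}.$$

Let $Q_0$ put masses $1-h$ and $h$ on outcomes 1 and 5. As $\eta\to0$, the $Q_0$-mean of $s(\cdot,z)$ tends to $+\infty$, and

$$\mathrm{KL}(Q_0\|P_{\theta_0})=-(1-h)\ln u(\eta)-h\ln\sigma(1)\to-\ln(1-m).$$

Choose $q\in(0,q_*)$ with $\mathrm{kl}(q\|M)<y_0$. Let $Q_1$ put masses $1-q$ and $q$ on outcomes 1 and 2. By (9), the $Q_1$-mean of $s(\cdot,z)$ has a negative limit. Moreover, $\mathrm{KL}(Q_1\|P_{\theta_1})\to\mathrm{kl}(q\|M)$.

Fix $\eta$ so small that these means are positive and negative, and these divergences are below $x_0$ and $y_0$, respectively. By continuity, there are $\theta_0<z_-<z<z_+<\theta_1$ such that $s(\cdot,z_+)$ has positive $Q_0$-mean and $s(\cdot,z_-)$ has negative $Q_1$-mean.

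By concavity, a positive total score at $z_+$ forces $\varphi_n>z_+$, and a negative total score at $z_-$ forces $\varphi_n<z_-$. The law of large numbers and Lemma 2 therefore give, for all large $n$,

$$G_n(z_+,\theta_0)>e^{-nx_0},\qquad F_n(z_-,\theta_1)>e^{-ny_0}. \tag{10}$$

*Step 3: the sample number at $z$.* Since $f(1;\theta)$ is strictly monotone, $\rho(z,z_\pm)<1$. Given $\delta>0$, Lemma 1 provides $n_1$ such that, with probability at least $1-\delta$ under $z$, we have $\varphi_n\in[z_-,z_+]$ for all $n\ge n_1$. Enlarge $n_1$ so that (10) holds for $n\ge n_1$.

Let $c=\min_{i,\theta}f(i;\theta)>0$. For $n<n_1$, the left sides of (2) and (3) are at least $c^{n_1}$. So if $\min(a,b)>n_1\ln(1/c)$, the plan cannot stop before $n_1$. On the event above, (10) prevents it from stopping at any later $n\le\min(a/x_0,b/y_0)$. Thus

$$\mathbb E[\mathbf n\mid z]\ge(1-\delta)\min\{a/x_0,\ b/y_0\}. \tag{11}$$

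*Step 4: validity limits $\zeta$.* Let $\bar\theta=1-\eta/2$ and $W_n=\sum_{i\le n}s(X_i,\bar\theta)$. Then $\varphi_n=\bar\theta$ exactly when $W_n\ge0$. Put

$$\pi_n=G_n(\bar\theta,\theta_0)=\Pr\{W_n\ge0\mid\theta_0\},\qquad\pi_0=1.$$

Outcome 5 has positive score, so $\pi_n\ge c\,\pi_{n-1}$. Lemma 1 gives $\pi_n\le G_n(\theta_1,\theta_0)\le e^{-nC}$. Let $k$ be the first index with $\pi_k\le\zeta\alpha$. Then $\pi_k>c\,\zeta\alpha$ and $k\le1+a/C$.

We use the classical cyclic-shift argument. If $W_k\ge0$, rotating the observations to start just after a minimum of $W_0=0,W_1,\ldots,W_{k-1}$ makes all partial sums nonnegative. Hence

$$\Pr\{W_1\ge0,\ldots,W_k\ge0\mid\theta_0\}\ge\pi_k/k .$$

On this event, $\varphi_n=\bar\theta$ for all $n\le k$. Condition (3) fails at these times because $F_n(\bar\theta,\theta_1)=1$, while (2) first holds at time $k$. So the plan rejects $\mathscr H_0$ without a tie.

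Validity therefore forces $c\,\zeta\alpha/k\le\alpha$, and so $\zeta\le(1+a/C)/c$. If $\zeta\ge1$, then $a\le xt$. In either case, $\zeta\le(1+xt/C)/c$. Uniformly over valid plans,

$$a\ge xt-O(\ln t),\qquad b\ge yt-O(\ln t).$$

Insert these bounds in (11) and let $\delta\to0$. ∎

To prove (II), we may assume $K(x,y)=xr$ with $r=I^{-1}(y/x)$. The other case follows by reflecting the parameter and exchanging the hypotheses. Put $M=rm$ and let $m\to0$. By (9), $q_*\sim m(r-1)/\ln r$, and hence

$$-\ln(1-m)\sim m,\qquad J\sim m\,I(r)=my/x,\qquad-\ln(1-M)\sim rm .$$

Given $\delta\in(0,1)$, for small $m$ we can apply Lemma 4 with $x_0=(1+\delta)m$ and $y_0=(1+\delta)my/x$, and arrange that $(1-\delta)rm<C<\varepsilon$. The resulting lower bound is

$$\frac{x}{(1+\delta)m}\ge\frac{1-\delta}{1+\delta}\cdot\frac{K(x,y)}{C}.$$

A sufficiently small $\delta$ gives (II).

For (III), take $m=1/2$ and choose $M>m$ with $-\ln(1-M)>1/\varepsilon$. Then $J=\mathrm{kl}(q_*\|1/2)\le\ln2$. So Lemma 4 applies with $x_0=y_0$ arbitrarily close to $\ln2$. ∎

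## Appendix E. Proof of Theorem 4

Translate so that $\theta_0=-d$, $z=0$ and $\theta_1=d$. By equivariance, the set $\{\varphi_n=0\}$ meets each line parallel to $(1,\ldots,1)$ in one point, so it is Lebesgue null.

Let $\psi=-(\ln f)'$, an odd function defined almost everywhere on $\{f>0\}$. If $\varphi_n>0$, then almost surely under $\theta_0$ we have $f_n(0)\ge f_n(-d)>0$ and $\sum_i\psi(X_i)\ge0$. Hence

$$G_n(0,-d)\le\Big(\int_{\{f>0\}}fU\Big)^n,\qquad U(x)=\frac{f(x+d)\,e^{d\psi(x)}}{f(x)}.$$

Log-concavity gives $0\le U\le1$. Therefore

$$U(x)+U(-x)\le1+U(x)U(-x)\le1+\sqrt{U(x)U(-x)}.$$

Multiplying by $f$, integrating and using symmetry gives

$$2\int_{\{f>0\}} fU\le1+\int\sqrt{f(x+d)f(x-d)}\,dx=1+\rho .$$

The last equality holds because the integral defining $\rho$ is convex in $\lambda$ and symmetric about $1/2$. Thus $G_n(0,-d)\le(1-D/2)^n$, and $F_n(0,d)$ is bounded in the same way. Once $n\ge2\max(a,b)/D$, the event $\varphi_n\ge0$ implies (2), and $\varphi_n\le0$ implies (3).

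For the truncated normal density, $\varphi_n$ is the projection of the sample mean onto $[\max_iX_i-1,\ \min_iX_i+1]$. Under $\theta_0$, the variables $Y_i=X_i+d$ have density $f$. The event $\varphi_n\ge0$ occurs if all $Y_i\ge d-1$ and their mean is at least $d$.

Let $Q$ have density proportional to $f(y)e^{kdy}$ on $[d-1,1]$. Without the exponential factor its mean is nonnegative. The derivative of the mean with respect to the tilt is a variance, which is bounded below for small $d$ and small tilts. So for a suitable constant $k$ and all small $d$, the mean of $Q$ exceeds $d$. Moreover,

$$\mathrm{KL}(Q\|f)=-\ln\Pr\{Y_1\ge d-1\}+O(d^2)=f(1)\,d+O(d^2).$$

On the other hand, letting $\lambda\to0$ in the definition of $\rho$ gives

$$D\ge\Pr\{Y_1<2d-1\}=2f(1)\,d+O(d^2).$$

Thus $\mathrm{KL}(Q\|f)<(1+\varepsilon)D/2$ for small $d$. Lemma 2 gives the lower bound for $G_n(0,-d)$, which equals $F_n(0,d)$ by symmetry. ∎

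## Appendix F. Proof of Theorem 5

Fix $n$ and $z<\theta<\theta'$ with $\theta,\theta'\in\Theta$. Let

$$E=\{T_n<z,\ f_n(\theta')>f_n(\theta)\}.$$

For $k>n$, let $N=n$ on $E$ and $N=k$ otherwise. By consistency, the probability of $\{T_N<z\}$ tends to that of $E$ as $k\to\infty$, under both $\theta$ and $\theta'$. Stochastic monotonicity gives $\Pr\{E\mid\theta\}\ge\Pr\{E\mid\theta'\}$. By the definition of $E$, this forces $E$ to be null.

Take the union over rational triples $z,\theta,\theta'$ and use continuity. Outside a null set, the likelihood is non-increasing for $\theta\ge T_n$. The symmetric argument shows that it is non-decreasing for $\theta\le T_n$. ∎
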